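# Load Balancing in Dynamic Networks: A Short Proof by Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert, Meir, Paz and Schwartzman studied balancing a nonnegative, divisible load of total size $T$ in a dynamic network of $n$ nodes that is connected in every round. They showed that a deterministic algorithm, using two exchanges per node and round, brings all loads within $\tau$ of each other in $O(\min\{n^2\log(nT/\tau),\,nT/\tau\})$ rounds.

We give a short, self-contained proof of this theorem. Under a classical proposal rule, every transfer goes down at least one place in the order of the loads at the *end* of the round. The rank-weighted sum of the loads therefore drops by at least the amount moved. This gives the single bound $6n^2\ln(1+T/(n\tau))$, which implies both terms of the minimum.

## 1 Introduction

In load balancing, the nodes of a network hold unequal amounts of work and try to even them out. We consider the *continuous* problem, in which work can be divided arbitrarily.

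**Locality.** Announcing a load is cheap, while moving it is expensive. In each round a node may therefore talk to all its neighbors, but may exchange load with only two of them.

**Dynamic networks.** An adversary chooses a new connected graph in every round. Progress must thus be measured by a quantity that does not depend on the graph.

**Balance.** The *gap* is the largest load minus the smallest. The network is *$\tau$-converged* if the gap is at most $\tau$.

### 1.1 Results

We reprove the main theorem of Gilbert, Meir, Paz and Schwartzman [6, Theorem 14]. It states that in this setting, with $n$ nodes and nonnegative loads summing to $T$, some deterministic algorithm achieves $\tau$-convergence in

$$O\left(\min\left\{n^2\log\frac{nT}{\tau},\ \frac{nT}{\tau}\right\}\right)$$

rounds. We do not treat their results on integral loads.

**A shorter argument.** The proof in [6] has three stages, and each has a short replacement.

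1. **Why does moving load make progress?** In [6], each node is split in two so that a round becomes two matchings. A sum over all pairs of nodes is tracked one edge at a time and then translated back to the original network. We rank the nodes by their new loads, which handles all transfers in one linear inequality (Lemma 3). This is the main point of the paper.
2. **Why does enough load move?** In [6], this uses a shortest path, a four-case covering claim and a greedy choice of well-separated edges. We use the cut argument of Nedić et al. [9] to cover the range of the loads by intervals (Lemma 4).
3. **How does the time bound follow?** In [6], the two terms are derived separately. We obtain both from one recurrence (Theorem 5).

The whole proof is Section 3.2, and it relies on no outside result.

**A sharper bound.** The proof gives $6n^2\ln(1+T/(n\tau))$ rounds. For $T/\tau=n\log n$, for example, this is $O(n^2\log\log n)$ instead of $O(n^2\log n)$.

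The rule we analyze differs slightly from that of [6], but uses the same communication and the same number of exchanges. Appendix A, which is not needed for the theorem, gives the sharper bound for the algorithm of [6] as well, with $64$ in place of $6$.

### 1.2 Related work

Local load balancing goes back to Cybenko [3]. M. Dinitz, Fineman, Gilbert and Newport [4] gave a randomized algorithm for dynamic networks with one exchange per node and round. Gilbert et al. [6] allowed a second exchange, and removed both the randomness and a factor of $\log n$. Both papers use the sum of all pairwise load differences as their potential.

The proposal rule we use is older. It was studied by Olshevsky and Tsitsiklis [10] and by Nedić, Olshevsky, Ozdaglar and Tsitsiklis [9]. The latter show that it shrinks the variance by a factor $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ rounds, which already implies the logarithmic term above. Their proof combines a variance identity for doubly stochastic matrices, an estimate of matrix weights across cuts, and a Poincaré-type inequality. The observation behind Lemma 4, that every load threshold is crossed by an accepted proposal, is theirs.

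Y. Dinitz, Dolev and Kumar [5] analyze the same rule on static graphs, moving half of each difference instead of a third. They also use the variance, together with repeated shortcutting of a path and the minimization of a sum of squares. They note that a giver never ends up below its receiver, which is our Claim 2, while proving that their algorithm is monotonic. Here that fact drives the time bound. The bounds stated in [5, 9] do not include the term $nT/\tau$.

Weighted sums of sorted values are a familiar tool for averaging systems; see Chazelle [2] and Hendrickx and Tsitsiklis [7]. Evaluating such a sum at the maximizer for the next step is also a standard device, used for random walks by Lovász and Simonovits [8]. Our potential $\Phi$ is a close relative of the one in [4, 6], which equals $2\Phi-(n+1)(T-n\min w)$ for loads $w$. Our contribution is to notice that, once the potential is written as a maximum over rankings, Claim 2 alone makes it drop by at least the total load moved.

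**Recent developments.** Berenbrink et al. [1] use a non-increasing sum of largest entries in a counting protocol for dynamic networks, and rely on [9] for the convergence rate. Zuo [11] obtains a similar dependence on $T/(n\tau)$ for random edge averaging on a fixed graph.

## 2 Preliminaries

**Model.** We work in the model of [6]. There is a fixed set $V$ of $n$ nodes. In round $r\ge1$ they communicate over a connected undirected graph $G_r$, which may depend on the entire history. Node $v$ starts with load $w_0(v)\ge0$ and holds $w_r(v)$ after round $r$. The total load is $T=\sum_v w_0(v)$.

In each round, nodes learn their neighbors' loads, set up connections by proposing and accepting, and then transfer load simultaneously. As in the analysis of [6], load values are read exactly. A node takes part in at most two transfers, and may not forward load received in the same round.

**Notation.** For $w:V\to\mathbb R$, let $\operatorname{gap}(w)=\max w-\min w$. When discussing a single round, we write $w$ and $w'$ for the loads before and after it.

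## 3 Deterministic load balancing

### 3.1 The algorithm

We use the rule of [9, Section 4.1]. All decisions refer to the loads $w$ at the start of the round, and ties are broken in any deterministic way.

- Every node that has a strictly lighter neighbor proposes to a lightest neighbor.
- Every node that gets a proposal accepts one from a heaviest proposer.
- If $v$ accepts the proposal of $u$, then $u$ gives $(w(u)-w(v))/3$ to $v$.

A node gives at most once and receives at most once. Loads remain nonnegative, since a node gives away at most a third of what it held. No node needs to know $n$, $T$ or $\tau$.

### 3.2 Analysis

**Definition 1.** A *ranking* is a bijection $\rho:V\to\{1,\dots,n\}$. The *potential* of $w$ is

$$\Phi(w)=\max_{\rho}\ \sum_{v\in V}\rho(v)\,\bigl(w(v)-\min w\bigr).$$

A maximizing ranking gives strictly heavier nodes higher ranks, since otherwise swapping two ranks would increase the sum. As all ranks lie between $1$ and $n$,

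$$\operatorname{gap}(w)\le\Phi(w)\le n^2\operatorname{gap}(w)\qquad\text{and}\qquad\Phi(w_0)\le nT.\tag{1}$$

**Claim 2.** *If $u$ gives load to $v$ in a round, then $w'(u)>w'(v)$.*

*Proof.* Let $\delta=(w(u)-w(v))/3>0$. Since $u$ gives to no other node and $v$ receives from no other node,

$$w'(u)\ge w(u)-\delta>w(v)+\delta\ge w'(v).\qquad\blacksquare$$

This property suffices to make the potential drop.

**Lemma 3.** *Let $w'$ arise from $w$ by transfers of total amount $D$, each from a node $u$ to a node $v$ with $w'(u)>w'(v)$. Then $\operatorname{gap}(w')\le\operatorname{gap}(w)$ and $\Phi(w')\le\Phi(w)-D$.*

*Proof.* A node that ends up lightest gave nothing, so $\min w'\ge\min w$. A node that ends up heaviest received nothing, so $\max w'\le\max w$.

Fix a ranking $\rho$ attaining $\Phi(w')$. Each transfer goes to a node of lower rank, so a transfer of amount $\delta$ lowers the $\rho$-weighted sum of the loads by at least $\delta$. Together with $\min w'\ge\min w$, this gives

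$$\Phi(w')=\sum_v\rho(v)\bigl(w'(v)-\min w'\bigr)\le\sum_v\rho(v)\bigl(w(v)-\min w\bigr)-D\le\Phi(w)-D.\qquad\blacksquare$$

Next we bound the amount moved.

**Lemma 4.** *In every round, the algorithm transfers a total amount $D\ge\operatorname{gap}(w)/3$.*

*Proof.* Associate the interval $[w(z),w(y))$ with each transfer from a node $y$ to a node $z$. The lengths of these intervals sum to $3D$, so it suffices to show that they cover every $x\in[\min w,\max w)$.

By connectivity, some edge $uv$ has $w(v)\le x<w(u)$. Then $u$ proposes to a node $z$ with $w(z)\le w(v)$, and $z$ accepts a node $y$ with $w(y)\ge w(u)$. Hence $x\in[w(z),w(y))$. $\blacksquare$

**Theorem 5.** *For all nonnegative initial loads, every sequence of connected graphs and every $\tau>0$, the algorithm leaves the network $\tau$-converged after each round*

$$r\ge6n^2\ln\Bigl(1+\frac{T}{n\tau}\Bigr).$$

*In particular, for $\tau<T$ it converges within $O(\min\{n^2\log(nT/\tau),\,nT/\tau\})$ rounds. For $\tau\ge T$, no round is needed.*

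*Proof.* Write $g_i=\operatorname{gap}(w_i)$ and $\Psi_i=\Phi(w_i)+n^2\tau$. By Claim 2 and Lemmas 3 and 4, the gaps never increase and $\Psi_{i+1}\le\Psi_i-g_i/3$.

Suppose $g_r>\tau$. For every $i<r$ we then have $g_i>\tau$, so $\Psi_i\le2n^2g_i$ by (1). Thus $\Psi_{i+1}\le\bigl(1-\frac1{6n^2}\bigr)\Psi_i$, and by (1) again,

$$n^2\tau<\Psi_r\le e^{-r/(6n^2)}\,(nT+n^2\tau).$$

This forces $r<6n^2\ln(1+T/(n\tau))$, which proves the first statement.

If $\tau\ge T$ or $n=1$, then already $g_0\le\tau$. Otherwise $1+T/(n\tau)\le nT/\tau$, which gives the first term of the minimum. The inequality $\ln(1+x)\le x$ gives the second. $\blacksquare$

## 4 Discussion

The proof uses two properties of the algorithm: givers stay above their receivers, and the load moved is at least a constant fraction of the gap. Any rule with these properties converges in $O(n^2\log(1+T/(n\tau)))$ rounds, whether or not its transfers form a matching. The topology enters only once, to supply an edge across each load threshold.

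The variance analyses give refinements that lie outside the theorem of [6] and that we do not address. That of [9] allows graphs that are connected only over windows of several rounds, and that of [5] is faster on graphs of small diameter.

## A The max-neighbor algorithm

In the algorithm of [6], every node $u$ proposes to a neighbor $z$ maximizing $|w(u)-w(z)|$. Every node $z$ that gets a proposal accepts a proposer $y$ maximizing $|w(y)-w(z)|$. We call this maximum $d_z$.

Each node $v$ consists of two halves $v_s$ and $v_a$, each of load $w(v)/2$. First, $y_s$ and $z_a$ average their loads whenever $z$ accepts $y$. Then the two halves of every node average their loads. Each step averages along a matching of the $2n$ halves.

**Proposition 6.** *Under the assumptions of Theorem 5, this algorithm leaves the network $\tau$-converged after each round $r\ge64n^2\ln(1+T/(n\tau))$.*

*Proof.* The conclusions of Lemma 3 hold for averaging along a matching. To see this, move a fraction $\alpha<1/2$ of each nonzero difference from the heavier end to the lighter end, apply the lemma, and let $\alpha\to1/2$. Both $\Phi$ and the gap are continuous.

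Hence, over a round, the gap of the halves does not increase. Their potential drops by at least the amount moved in the first step, which is $D=\frac14\sum_z d_z$.

Given $x\in[\min w,\max w)$, take an edge $uv$ with $w(v)\le x<w(u)$, and let $z$ be the node to which $u$ proposes. Then

$$0<w(u)-x\le w(u)-w(v)\le|w(u)-w(z)|\le d_z,$$

so $|x-w(z)|\le2d_z$. The intervals with center $w(z)$ and radius $2d_z$ therefore cover $[\min w,\max w)$, and $\operatorname{gap}(w)\le4\sum_zd_z=16D$.

Between rounds the halves have gap $\operatorname{gap}(w)/2$, so each round lowers their potential by at least an eighth of their gap. The calculation in Theorem 5, with $2n$, $\tau/2$ and $8$ in place of $n$, $\tau$ and $3$, gives the bound $16(2n)^2\ln(1+T/(n\tau))$. $\blacksquare$

## References

[1] P. Berenbrink, R. Elsässer, T. Friedetzky, T. Götte, L. R. Hintze and D. Kaaser. Counting in dynamic networks via load balancing. arXiv:2612.31622, 2026.

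[2] B. Chazelle. The total $s$-energy of a multiagent system. *SIAM J. Control Optim.*, 2011. arXiv:1004.1447.

[3] G. Cybenko. Dynamic load balancing for distributed memory multiprocessors. *J. Parallel Distrib. Comput.*, 1989.

[4] M. Dinitz, J. T. Fineman, S. Gilbert and C. Newport. Load balancing with bounded convergence in dynamic networks. *INFOCOM*, 2017.

[5] Y. Dinitz, S. Dolev and M. Kumar. Local deal-agreement based monotonic distributed algorithms for load balancing in general graphs. arXiv:2010.02486, 2020.

[6] S. Gilbert, U. Meir, A. Paz and G. Schwartzman. On the complexity of load balancing in dynamic networks. *SPAA*, 2021. arXiv:2105.13194.

[7] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control*, 2013. arXiv:1102.2361.

[8] L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990.

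[9] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Trans. Automat. Control*, 2009. arXiv:0711.4179.

[10] A. Olshevsky and J. N. Tsitsiklis. Convergence speed in distributed consensus and averaging. *SIAM Review* 53(4):747–772, 2011.

[11] J. Zuo. Edge-averaging dynamics on finite graphs: moment dependence. arXiv:2605.08783, 2026.
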